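# Dense but hidden? When gradient ascent finds the adversarial examples of an interpolating classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that interpolates noisy labels errs at every mislabeled training point, so its adversarial examples become dense even if it is consistent. Belkin, Hsu and Mitra proposed this as an explanation for adversarial examples that random search misses and gradient methods find. Density, however, says nothing about where gradients lead.

We analyze gradient ascent, with a small Brownian perturbation, on their interpolating nearest neighbor scheme with weights $t^{-\delta}$, $0<\delta<d/2$. Although every such exponent is statistically optimal, the attack has a sharp threshold. Under label-flip noise, an attack whose budget is small compared with the nearest neighbor radius fails if $\delta\le(d-3)/2$, and above this value it can succeed. For all but the strongest singularities we obtain the exact limit law of the distance it must travel. This distance is polynomially larger than the distance to the nearest adversarial example, and polynomially smaller than the distance needed along a random line.

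## 1 Introduction

Adversarial examples are rarely met by accident, yet they are routinely produced by following the gradient of a classifier [11]. Belkin, Hsu and Mitra [4] suggested that interpolation accounts for both observations. They constructed a weighted and interpolated nearest neighbor (wiNN) scheme that fits noisy labels exactly and still converges at the minimax rate. Its errors occupy a set of vanishing measure, but that set contains all mislabeled training points and is therefore asymptotically dense.

This explains why adversarial examples exist and why sampling misses them. It does not explain why optimization should find them. The gradient at a test point is a sum over many training points, and it may carry almost no trace of the nearest mistake. In this paper we ask whether gradient ascent actually finds the adversarial examples of wiNN, and how far it has to go.

**Related work.** The closest results we know are of three kinds.

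*Existence of adversarial examples.* Sanyal et al. [16] and Paleka and Sanyal [13] give quantitative lower bounds on the adversarial risk of interpolating classifiers. Hao and Zhang [8] prove related results for ridgeless regression, and Peng and Yang [14] determine the minimax adversarial risk of interpolating nonparametric estimators. These results take a supremum over all perturbations, so they do not say what a search procedure finds. Xing, Song and Cheng [17] give sharp risk asymptotics for wiNN and also consider corrupted test points.

*Gradient attacks on random networks.* Gradient flow, and even a single gradient step, provably finds adversarial examples of ReLU networks with random weights [6, 3]. Training data and label noise play no role there.

*Motion among random points.* Gravitational allocation [5] follows the gradient flow of a field generated by Poisson points. Exponential free paths are classical for the dilute Lorentz gas [7], and long-range versions are studied in [12]. We borrow the notions of cross-section and mean free path from that literature.

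**What we do.** We show that, unless the weights are very singular, the attack moves along a nearly straight line until it passes within an explicit *capture radius* of a mislabeled point. It then falls into that point. Given the initial gradient, the distance traveled is asymptotically exponential, with an explicit mean (Section 3).

This yields sharp thresholds. For label-flip noise, and for the choices of $k$ that are optimal for Hölder regression functions, the threshold is $\delta=(d-3)/2$. For the choice $k\approx n^{4/(d+4)}$ suited to smooth regression functions, at a point of nonzero slope, it is $\delta=(3d-8)/5$. In that case, once $d\ge16$, the attack fails for every $\delta<d/2$ and every budget tending to zero.

Section 4 compares the attack with exhaustive and random search. Section 5 discusses the results and their limits. The proofs are in Appendix A.

## 2 Preliminaries

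### 2.1 Statistical model and notations

Let $d\ge2$. The training data $(X_i,Y_i)_{i=1}^n$ are iid in $\mathbb R^d\times\{0,1\}$, with $X_i$ uniform on a compact set of volume one. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$. Fix an interior test point $x_0$ near which $\eta$ is twice continuously differentiable, and assume
$$q:=\eta(x_0)\in(0,1/2).$$
Near $x_0$ the Bayes label is $0$, and we call training points with label $1$ *mislabeled*.

Fix $0<\gamma<1$ and $0<\delta<d/2$, and let $k=\lfloor n^\gamma\rfloor$. The wiNN estimate is
$$\hat\eta(x)=\frac{\sum_{i\in N(x)}|x-X_i|^{-\delta}\,Y_i}{\sum_{i\in N(x)}|x-X_i|^{-\delta}},$$
where $N(x)$ indexes the $k$ nearest neighbors of $x$, with ties broken lexicographically, and $\hat\eta(X_i)=Y_i$. A point $x$ near $x_0$ is *adversarial* if $\hat\eta(x)>1/2$.

We write $B(x,r)$ for the closed Euclidean ball and $V_d$ for the volume of the unit ball. The typical distance to the $k$-th neighbor is $h=(k/(nV_d))^{1/d}$.

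### 2.2 The attack

The gradient $\nabla\hat\eta(x)$ is computed with $N(x)$ held fixed, and is the ordinary gradient at almost every $x$. The attack starts at $x_0$ and follows
$$dx_t=\nabla\hat\eta(x_t)\,dt+\sqrt\kappa\,dW_t,\tag{1}$$
where $W$ is a Brownian motion and $\kappa>0$ is small. The drift is discontinuous, but it is locally bounded off the training points. By Girsanov's theorem [9], the solution is unique in law until it reaches one, at which time we stop it.

The attack *succeeds with budget $\varepsilon$* if it reaches an adversarial point before leaving $B(x_0,\varepsilon)$. There is no limit on its running time.

### 2.3 Noise and signal regimes

The gradient of $\hat\eta$ may be driven by label noise or by the slope of $\eta$.

*Noise regime.* Either $\eta$ is constant near $x_0$ (label-flip noise), or $\gamma\le2/(d+2)$. This includes the choices $\gamma=2\alpha/(2\alpha+d)$, $0<\alpha\le1$, that are shown in [4] to be minimax optimal.

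*Signal regime.* Here $\nabla\eta(x_0)\ne0$ and $\gamma>2/(d+2)$.

In each regime we define a gradient scale $s$, a horizon $H$, and two exponents $\delta_*<\delta_1$.

| | $s$ | $H$ | $\delta_*$ | $\delta_1$ |
|---|---|---|---|---|
| noise regime | $1/(h\sqrt k)$ | $h$ | $\dfrac{d-3}2$ | $\dfrac d2-1$ |
| signal regime | $1$ | $1$ | $d\,\dfrac{\gamma(d-1)-1}{\gamma(d-1)+1}$ | $d-\dfrac1\gamma$ |

A budget $\varepsilon=\varepsilon_n$ is *local* if $\varepsilon=o(H)$. A local budget can cover polynomially many mislabeled points.

## 3 Distance traveled by the attack

### 3.1 A single training point

The denominator of $\hat\eta$ is typically close to $dkh^{-\delta}/(d-\delta)$. One training point therefore competes with a background gradient of size $s$ at distances of order
$$\rho:=\Big(\frac{(d-\delta)h^\delta}{d\,k\,s}\Big)^{1/(\delta+1)}.$$
Measure length in units of $\rho$ and gradients in units of $s$. The motion relative to an isolated training point with label $Y$ is then modeled by
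$$\dot y=g-\xi f(y),\qquad f(y):=\frac{\delta\,y}{|y|^{\delta+2}},\qquad \xi:=Y-q,\tag{2}$$
where $g\neq0$ is the background gradient. Define
$$p(g):=\Big(\frac{\delta(\delta+1)(1-q)}{|g|}\int_0^\pi\sin^\delta t\,dt\Big)^{1/(\delta+1)},\qquad \sigma(g):=q\,V_{d-1}\,p(g)^{d-1}.$$

**Proposition 3.1.** *Let $w$ be the distance from $y$ to the line $\mathbb Rg$, and let $\varphi$ be the angle between $y$ and $-g$. Then*
$$\Psi(y):=\frac{|g|\,w^{\delta+1}}{\delta+1}+\xi\delta\int_0^\varphi\sin^\delta t\,dt$$
*is constant along solutions of (2). Put $\Psi_*:=Y|g|\,p(g)^{\delta+1}/(\delta+1)$. If $\Psi>\Psi_*$, the solution avoids the origin and $y\cdot g\to+\infty$. If $Y=1$ and $\Psi<\Psi_*$, it reaches the origin in finite time.*

Far upstream $\varphi\approx0$, so a mislabeled point captures the paths aimed within distance $p(g)$ of it. The invariant $\Psi$ is the classical stream function of a source in a uniform flow (Rankine's half-body), written in formal dimension $\delta+2$.

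### 3.2 The limit law

The capture zones are sparse, in the sense that $n\rho^d\to0$, exactly when $\delta<\delta_1$. Their mean free path is of order
$$\ell:=\frac1{n\rho^{d-1}}\asymp\begin{cases}h\,k^{\frac{d-1}{2\delta+2}-1}&\text{in the noise regime,}\\[2pt] \dfrac hk\,(kh)^{\frac{d-1}{\delta+1}}&\text{in the signal regime.}\end{cases}\tag{3}$$

Let $G:=(\delta/d)\nabla\eta(x_0)$ in the signal regime. In the noise regime, let $G$ be Gaussian with mean $\lim_n \delta\nabla\eta(x_0)/(ds)$ and covariance
$$\frac{q(1-q)\,\delta^2(d-\delta)^2}{d^2(d-2\delta-2)}\,I.$$

**Theorem 3.2.** *In either regime, assume $\delta<\delta_1$. Then $\nabla\hat\eta(x_0)/s$ converges in distribution to $G$. Moreover, there is $\beta_0=\beta_0(d,\delta,\gamma)>0$ such that, for $\kappa=s\rho\,n^{-\beta}$ with $0<\beta<\beta_0$ and for every local budget $\varepsilon$,*
$$\mathbb P(\text{the attack succeeds})=1-\mathbb E\exp\big(-\sigma(G)\,\varepsilon/\ell\big)+o(1).$$

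The probability is over the training data and the Brownian motion. During the time $\rho/s$ needed to cross a capture zone, the Brownian displacement is only of order $\rho n^{-\beta/2}$. Accordingly, the limit does not depend on $\beta$.

The difficulty in the proof is that the path is not independent of the points it meets, since each of them pulls on it from far away. We show that this pull is too weak to be detected through the noise in (1). The points just ahead of the path are then still asymptotically Poisson.

### 3.3 Thresholds

**Corollary 3.3.** *Let $\kappa$ be as in Theorem 3.2.*

1. *If $\delta\le\delta_*$, the success probability tends to zero for every local budget.*
2. *If $\delta_*<\delta<\delta_1$, then $\ell=o(H)$. For a local budget, the success probability tends to one if $\varepsilon/\ell\to\infty$, and to zero if $\varepsilon/\ell\to0$.*

For stronger singularities, the nearest training points already dominate the gradient at $x_0$.

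**Proposition 3.4.** *In either regime, assume $\delta_1<\delta<d/2$ and $0<\kappa=o(k^{\delta/d-1})$. Then the attack with budget $n^{-1/d}$ succeeds with probability bounded away from zero as $n\to\infty$.*

*Remark 3.5.* In the noise regime the vulnerable exponents lie in an interval of length $3/2$, while the statistically optimal ones fill an interval of length $d/2$. In high dimension, most wiNN schemes thus hide their adversarial examples from the local attack.

*Remark 3.6.* The usual choice for smooth $\eta$ is $\gamma=4/(d+4)$ [17]. In the signal regime it gives $\delta_*=(3d-8)/5$, which is at least $d/2$ exactly when $d\ge16$.

## 4 Comparison with exhaustive and random search

Put $\ell_0:=h\,k^{(d-1)/\delta-1}$.

**Proposition 4.1.** *In either regime, assume $\delta<\delta_1$ and let $\varepsilon$ be a local budget.*

1. *The nearest adversarial example is at distance $O_{\mathbb P}(n^{-1/d})$ from $x_0$.*
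2. *With probability tending to one, every adversarial example in $B(x_0,\varepsilon)$ lies within $O(hk^{-1/\delta})$ of a mislabeled point.*
3. *A segment of length $\varepsilon$ from $x_0$, in a direction independent of the data, contains an adversarial example with probability $O(\varepsilon/\ell_0)+o(1)$.*
4. *Both $\ell/n^{-1/d}$ and $\ell_0/\ell$ grow as positive powers of $n$.*

For $\delta_*<\delta<\delta_1$, there are therefore budgets at which gradient ascent almost always succeeds and a random direction almost always fails. This is the behavior anticipated in [4]. A successful attack also reveals the location of a training point, with precision far below the spacing of the data. Even so, the attack overestimates the distance to the nearest adversarial example by a power of $n$.

## 5 Discussion and connections

For wiNN, statistical optimality, density of adversarial examples, and vulnerability to a local gradient attack are distinct properties. The first two hold for all $0<\delta<d/2$, whereas the third has a threshold. Below it, the classifier shows a form of the gradient masking observed in defenses for neural networks [1], although no defense has been applied.

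Our results have three limits. First, the proof uses the Brownian perturbation and needs $\beta<\beta_0$. We expect the same law for noiseless gradient flow, but do not prove it. Second, we do not treat the single exponent $\delta=\delta_1$ or logarithmic weights. Third, the failure statements concern local budgets. Beyond the horizon, the background gradient turns and may vanish, and the path is no longer nearly straight.

## References

[1] A. Athalye, N. Carlini, D. Wagner. Obfuscated gradients give a false sense of security. ICML, 2018.

[2] A. D. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.

[3] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.

[4] M. Belkin, D. Hsu, P. P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. arXiv:1806.05161.

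[5] S. Chatterjee, R. Peled, Y. Peres, D. Romik. Gravitational allocation to Poisson points. *Ann. of Math.* 172, 2010.

[6] A. Daniely, H. Shacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS, 2020.

[7] G. Gallavotti. Rigorous theory of the Boltzmann equation in the Lorentz gas. Università di Roma, 1972.

[8] Y. Hao, T. Zhang. The surprising harmfulness of benign overfitting for adversarial robustness. arXiv:2401.12236.

[9] I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[10] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[11] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[12] A. Nota, S. Simonella, J. J. L. Velázquez. On the theory of Lorentz gases with long range interactions. arXiv:1707.04193.

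[13] D. Paleka, A. Sanyal. A law of adversarial risk, interpolation, and label noise. arXiv:2207.03933.

[14] J. Peng, Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070.

[15] P. Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* 126, 2003.

[16] A. Sanyal, P. K. Dokania, V. Kanade, P. H. S. Torr. How benign is benign overfitting? arXiv:2007.04028.

[17] Y. Xing, Q. Song, G. Cheng. Benefit of interpolation in nearest neighbor algorithms. arXiv:2202.11817.

## A Proofs

### A.1 Proof of Proposition 3.1

On the axis, $w$ and $\varphi$ are constant. Off it,
$$\dot w=-\xi\delta\,w\,|y|^{-\delta-2},\qquad \dot\varphi=|g|\,w\,|y|^{-2},\qquad \sin\varphi=w/|y|,$$
which gives $\dot\Psi=0$. In particular $w$ stays bounded.

Equation (2) is the gradient flow of $g\cdot y+\xi|y|^{-\delta}$. Its only equilibrium lies on the axis, with $\varphi=\pi$ if $Y=1$ and $\varphi=0$ if $Y=0$. In both cases $\Psi=\Psi_*$ there. A solution that stays in a compact subset of $\mathbb R^d\setminus\{0\}$ converges to this equilibrium.

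Since $\dot y\cdot g\ge|g|^2/2$ for large $|y|$, a solution with $\Psi\ne\Psi_*$ either escapes with $y\cdot g\to+\infty$ or approaches the origin. If $Y=0$, the origin repels, so the solution escapes. If $Y=1$, a solution approaching the origin reaches it in finite time, and $w\to0$ forces $\Psi\le\Psi_*$. An escaping solution has $\varphi\to\pi$, which forces $\Psi\ge\Psi_*$. ∎

### A.2 Proof of Theorem 3.2

**Poissonization and rescaling.** Take $x_0=0$. Extend $\eta$ from a neighborhood of $0$ to a $[0,1]$-valued function on $\mathbb R^d$ with bounded first and second derivatives, constant if $\eta$ is locally constant.

Provided each ball $B(x,2h)$ with $|x|\le\varepsilon$ contains at least $k$ points, the attack depends only on the data in $B(0,\varepsilon+2h)$. This ball has volume $o(1)$, and the total variation distance between $\mathrm{Bin}(n,u)$ and $\mathrm{Poi}(nu)$ is at most $u$ [2]. We may therefore replace the data by a Poisson process of intensity $n$ on $\mathbb R^d$. Lemma A.1(a) verifies the proviso.

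Measure length in units of $\rho$ and time in units of $\rho/s$. The data become a Poisson process $\omega$ of intensity $\lambda=n\rho^d$, with labels $Y_z$ of mean $\eta_\rho(z)=\eta(\rho z)$. Let $\Lambda$ be the intensity measure of the labeled points. Put $R=h/\rho$ and $L=\varepsilon/\rho$. Then
$$D_0:=\lambda\int_{|u|\le R}|u|^{-\delta}du=\frac1{s\rho}\ge R,\qquad \lambda R^{d-2\delta-2}\asymp\frac1{ks^2h^2},\qquad \lambda L=\frac\varepsilon\ell.\tag{4}$$
The attack becomes $dx_t=b_\omega(x_t)\,dt+\sqrt\theta\,dW_t$, where $\theta=\kappa/(s\rho)=n^{-\beta}$ and
$$b_\omega(x)=\frac{D_0}{D(x)}\sum_{z\in N(x)}(Y_z-\hat\eta(x))\,f(z-x),\qquad D(x)=\sum_{z\in N(x)}|z-x|^{-\delta}.\tag{5}$$

Below, $c>0$ depends only on $d,\delta,\gamma$ and may decrease from line to line. *Overwhelming probability* means $1-O(n^{-A})$ for a fixed $A$ as large as we wish. Implicit constants may depend on $A$.

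We use two facts about Poisson sums. The first is Mecke's formula [10, Theorem 4.1]: for $F\ge0$,
$$\mathbb E\sum_{z\in\omega}F(\omega-z,z)=\mathbb E\int F(\omega,z)\,\Lambda(dz).$$
The second is Bernstein's inequality [15]: a sum $\sum_{z\in\omega}F(z)$ of variance $\nu$ is within $\sqrt{2\nu t}+t\|F\|_\infty$ of its mean, except with probability $2e^{-t}$.

**The environment.** Since $\delta<\delta_1$, we have $\lambda=O(n^{-c})$. Put $m=\lambda^{-1/(2d)}$, so that $1/m$, $m/R$ and $\lambda m^d$ are all $O(n^{-c})$. Define the background gradient
$$v(x):=\sum_{z\in\omega,\ m<|z-x|\le R}(Y_z-\eta_\rho(x))\,f(z-x).$$

**Lemma A.1.** *With overwhelming probability, $\omega$ and every configuration $\omega+z$ with one extra labeled point satisfy the following for all $x\in\mathbb B:=B(0,1/\rho)$.*

*(a) The ball $B(x,m)$ contains $O(1)$ points, and the $k$-th neighbor of $x$ is at distance $R(1+O(n^{-c}))$.*

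*(b) With $\sum'$ running over those of the $k$ neighbors that lie outside $B(x,m)$,*
$$\textstyle\sum'|z-x|^{-\delta}=D_0(1+O(n^{-c})),\qquad \sum'Y_z|z-x|^{-\delta}=D_0(\eta_\rho(x)+O(n^{-c})),$$
$$\textstyle\sum'(Y_z-\eta_\rho(x))f(z-x)=v(x)+O(n^{-c}),\qquad |v(x)|+\big|\sum'f(z-x)\big|=O(\log n).$$

*(c) If $|x-x'|\le m$, then $|v(x)-v(x')|=O(n^{-c})$.*

*Moreover, $v(0)$ converges in distribution to $G$, and $\sup_{|x|\le L'}|v(x)-v(0)|\to0$ in probability whenever $\rho L'=o(H)$.*

*Proof.* Consider the four sums in (b) over the annulus $m<|z-x|\le r$, for $r\le2R$. Call the third one $v(x,r)$.

Bernstein's inequality with $t=C\log n$ holds uniformly in $(x,r)$ for these sums, for their differences, and for counts of points in balls. To see this, take a union bound over a net of mesh $n^{-C'}$. Moving to the nearest net point changes the summands negligibly. The points that enter or leave lie in one of polynomially many thin shells, each with expected count at most $1/n$. With overwhelming probability each shell holds $O(1)$ points.

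The same union bound gives the first part of (a). The second follows because $B(x,r)$ contains $k(r/R)^d+O(\sqrt k\log n)$ points.

Now let $r=R(1+O(n^{-c}))$. The first two sums have the means stated in (b), summands at most $1$, and variance $O(\lambda R^{d-2\delta})=O(D_0^2/k)$. This proves their estimates.

The sum of the $f(z-x)$ has mean zero by symmetry. Taylor expansion and (4) give
$$\mathbb E\,v(x,r)=\frac{\delta}{ds}\nabla\eta(\rho x)+O(n^{-c}).$$
Here we used that either $\eta$ is constant or $1/s=O(1)$. Both vector sums have summands $O(m^{-\delta-1})$ and variance $O(\lambda\int_m^{2R}t^{d-2\delta-3}dt)$. In the signal regime this variance is $O(n^{-c})$ by (4), and all remaining claims follow.

In the noise regime $d-2\delta-2>0$, and the variance is $O(1)$. This gives the $O(\log n)$ bounds. The covariance of $v(0)$ is asymptotic to
$$\frac{q(1-q)\,\delta^2\,kR^{-2\delta-2}}{d-2\delta-2}\,I,\qquad\text{where}\quad kR^{-2\delta-2}=\Big(\frac{d-\delta}d\Big)^2.$$
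Its summands tend to zero uniformly, so $v(0)$ converges in distribution to $G$.

For the increments, let $r,r'\in[R/2,2R]$ and $|x-x'|+|r-r'|\le aR$, with $m/R\le a\le1/100$. The variance of $v(x,r)-v(x',r')$ has three parts.

- Points within $2\sqrt aR$ of $x$ contribute $O(a^{(d-2\delta-2)/2})$.
- Other points in both annuli contribute $O(a)$, since their summands change by $O(\sqrt a\,|f(z-x)|)$.
- The remaining points lie in a shell of width $O(aR)$ and contribute $O(a)$.

The variance is therefore $O(a^c)$. This proves (c) and the third estimate in (b).

For the supremum, chain over nets of mesh $2^{-i}R$, from scale $L'=o(R)$ down to scale $m$. Level $i$ has $O(2^{id})$ links. Except with probability $O(e^{-i})$, their centered increments are all $O(2^{-ci}\sqrt i+n^{-c}i)$. There are $O(\log n)$ levels and the first index tends to infinity, so both bounds sum to $o(1)$. Part (c) covers smaller scales.

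Finally, adding a point or resolving a tie changes each sum by $O(1)$ summands, which preserves (a)–(c). ∎

Call $\omega$ *good* if it has the overwhelming-probability property in Lemma A.1. Put $\iota=1/\log n$. Let $\omega$ be good, and let $x\in\mathbb B$ be farther than $\iota$ from all its points. The points in $B(x,m)$ contribute at most a power of $\log n$ to each sum in (5). Hence
$$\hat\eta(x)=\eta_\rho(x)+O(n^{-c}),\qquad b_\omega(x)=v(x)+\sum_{|z-x|\le m}(Y_z-\eta_\rho(x))f(z-x)+O(n^{-c}).\tag{6}$$
The ball $B(0,m)$ is empty with probability $1-o(1)$. Thus $b_\omega(0)$ converges in distribution to $G$, which is the first claim of the theorem.

For the same $x$ and any extra point $z$ with $r=|x-z|\ge1$,
$$|b_{\omega+z}(x)-b_\omega(x)|\le(\log n)^C\,r^{-\delta-1}.\tag{7}$$
Indeed, if $z$ enters $N(x)$, then $r\le2R$ and $z$ displaces a point at least as far away. The sums $\sum Yf$ and $\sum f$ change by $O(r^{-\delta-1})$. The quantities $D/D_0$ and $\hat\eta$ change by $O(r^{-\delta}/D_0)$, which is $O(r^{-\delta-1})$ by (4).

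The next lemma handles the end of the attack.

**Lemma A.2.** *Let $z$ be mislabeled, $r\le1/2$ and $\theta=o(r)$. Suppose that, throughout $B(z,2r)$, the point $z$ is among the $k$ neighbors, and the other neighbors have total weight in $[D_0/2,2D_0]$ and satisfy*
$$\textstyle|\sum Yf|+|\sum f|\le\frac\delta8(2r)^{-\delta-1}.$$
*Started in $B(z,r)$, the attack reaches an adversarial point before leaving $B(z,2r)$ with probability $1-o(1)$.*

*Proof.* While $\hat\eta\le1/2$, the weight of $z$ is at most that of the others, so $D\le4D_0$. By (5), the component of the drift toward $z$ is at least $\frac\delta{16}|x-z|^{-\delta-1}$. Including the Itô term $(d-1)\theta/(2|x-z|)$, the drift of $|x_t-z|$ is at most $-\delta/32$ for large $n$. By comparison with Brownian motion with this drift, the distance reaches $2r$ with probability at most $e^{-\delta r/(16\theta)}$. Otherwise the path enters $\{\hat\eta>1/2\}$, which contains a neighborhood of $z$. ∎

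**Steps and windows.** Let $\tau$ be the first time the path comes within $\iota$ of $\omega$. To study $\tau$, set the drift to zero within distance $\iota$ of $\omega$ and outside $\mathbb B$. The modified drift is bounded, and for good $\omega$ it satisfies (7) whenever $|x-z|\ge1$.

Success is monotone in the budget. Passing to subsequences, we may therefore assume that $L\ge m$ and $\lambda L\to\alpha\in[0,\infty)$.

Put $M=n^{\beta/(\delta+1)}$, so that $\theta=M^{-\delta-1}$. Choose $\beta_0$ so that $M\log n=o(m)$ and the errors $O(n^{-c})$ above are $o(1/M)$.

Fix an integer $K\ge2$, a number $0<\zeta<1/(10K)$, and a time $T$ equal to a constant multiple of $L$. Constants may now depend on $K$ and $T/L$. Those in $O(\zeta)$ do not depend on $\zeta$. Set
$$V=10KM,\qquad J=50K^2,\qquad V'=4KJM,$$
$$t_j=jM,\qquad a_j=x_{t_j},\qquad v_j=v(a_j),\qquad \hat g=a_1/M.$$
We consider steps $1\le j\le T/M$.

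Let $\mathcal S_j$ be the event that the path is *straight* up to $t_j$. This means that $1/K\le|\hat g|\le K$ and
$$|x_t-a_i-(t-t_i)\hat g|\le\zeta M\qquad\text{for all }0\le i<j,\ t\in[t_i,t_{i+1}].$$
The *window* at step $j$ is the newly visible region
$$\mathcal W_j=B(a_j,V)\setminus\bigcup_{0\le i<j}B(a_i,V).$$

On $\mathcal S_j$, let $z\in\mathcal W_j$ and $t\le t_j$. Then $|x_t-z|\ge V-2KM\ge M$, and also $|x_t-z|\ge(t_j-t)/(2K)-V-M$. Together these give
$$|x_t-z|\gtrsim M+t_j-t.\tag{8}$$

**Lemma A.3.** *Let $F(\omega,z,x)\in[0,1]$ depend on the path $x$ only up to time $t_j$, and vanish unless $\mathcal S_j$ holds and $z\in\mathcal W_j$. Uniformly in $j$ and $F$,*
$$\mathbb E\sum_{z\in\omega}F(\omega-z,z,x)=(1+o(1))\,\mathbb E\int F(\omega,z,x)\,\Lambda(dz)+O(n^{-A}),$$
*where on both sides the path is driven by $\omega$. The same holds with $V$ replaced by $2V'$.*

*Proof.* By Mecke's formula, the left side equals the expected integral on the right with the path driven by $\omega+z$. We compare the two path laws for good $\omega$. By (7) and (8), on the support of $F$,
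$$Q:=\frac1\theta\int_0^{t_j}|b_{\omega+z}(x_t)-b_\omega(x_t)|^2\,dt\le Q_n:=M^{-\delta}(\log n)^{C}.$$
By Girsanov's theorem, under either law the log-likelihood ratio is $\pm Q/2$ plus a continuous martingale with quadratic variation $Q$. The probability that $Q\le Q_n$ and this martingale exceeds $Q_n^{1/4}$ in absolute value is at most $2\exp(-Q_n^{-1/2}/2)$.

So the likelihood ratio is $1+o(1)$ on the support of $F$, apart from an event of superpolynomially small probability under both laws. The point $z$ ranges over a ball of polynomial volume. This event and the configurations that are not good therefore contribute $O(n^{-A})$. ∎

**One encounter.** Define the event
$$\mathcal G_j=\mathcal S_j\cap\{\tau>t_j\}\cap\{|v_j-\hat g|\le\zeta\}.$$
On $\mathcal G_j$, for $z\in\mathcal W_j$, let $\pi_j(z)$ be the distance from $z$ to the ray $a_j+\mathbb R_+v_j$. We call $z$

- a *hit* if $Y_z=1$ and $\pi_j(z)<p(v_j)$;
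- *marginal* if $|\pi_j(z)-Y_z\,p(v_j)|\le\zeta$;
- *isolated* if no other point of $\omega$ lies within $V'$ of it.

Say that the noise is *small* if all increments of $\sqrt\theta\,W$ over subintervals of $[0,T+JM]$ of length at most $JM$ are at most $M^{-\delta/2}\log n$. This holds with overwhelming probability.

**Lemma A.4.** *Suppose that $\omega$ is good, the noise is small, $\mathcal G_j$ holds, and $z\in\omega\cap\mathcal W_j$ is isolated and not marginal. For large $n$:*

1. *If $z$ is a hit, then $\tau\le t_{j+J}$, $|x_\tau-z|=\iota$, and $|x_t-z|\le2V$ on $[t_j,\tau]$.*
2. *Otherwise $\tau>t_{j+J}$, and $x_t=a_j+(t-t_j)v_j+O(1)$ on $[t_j,t_{j+J}]$.*

*Proof.* Put $y=x_t-z$ and $u=y\cdot v_j/|v_j|$. Initially $M\le|y|\le V$. While $\iota<|y|\le3KJM$, all other points are farther than $V$ from the path. By (6) and Lemma A.1(a),(c), the drift is then
$$v_j-(Y_z-q)f(y)+o(1/M)+o(1)|y|^{-\delta-1}.\tag{9}$$
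The estimates below keep $|y|<3KJM$ throughout.

Let $U$ be a large constant. While $|y|\ge U$, the coordinate $u$ increases at speed at least $|v_j|/2$, up to a noise term $o(1)$. Hence $\int|y|^{-\delta-1}dt=O(U^{-\delta})$ over any such interval, and the path deviates there from uniform motion by
$$O(U^{-\delta})+o(1).\tag{10}$$
This proves the second conclusion if $\pi_j(z)$ exceeds a large constant $U_0$, which we take larger than every possible $p(v_j)$.

Suppose $\pi_j(z)\le U_0$, and take $U\gg U_0$. By (10), the path reaches the plane $u=-U$ within time $21K^2M$. With $g=v_j$ in Proposition 3.1, it arrives at a point where
$$\Psi=\frac{|v_j|\,\pi_j(z)^{\delta+1}}{\delta+1}+O(U^{-\delta})+o(1).$$
Since $z$ is not marginal, we can fix $U$ so that $\Psi-\Psi_*$ is bounded away from zero, and is negative exactly for hits.

The possible pairs of $v_j$ and arrival point lie in a compact set on which $\Psi\ne\Psi_*$. By Proposition 3.1 and continuous dependence, the solutions of (2) from this set do one of two things in bounded time. For a hit, they enter any prescribed small ball around the origin. Otherwise they reach $u>2U$ while staying a fixed distance from the origin. By (9) and Gronwall's inequality, the path does the same.

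In the second case, (10) completes the proof. In the first, choose the ball so small that the inward drift in twice that ball is at least $2$. The noise is $o(\iota)$, so $y$ minus its noise term moves inward at speed at least $1$ until $|y|=\iota$. ∎

**Counting hits.** Let $N$ count the hits in $\omega\cap\mathcal W_j$ over all steps at which $\mathcal G_j$ holds. Let $N'$ count the marginal or non-isolated points in the same way.

On $\mathcal S_j$, a point $z\in\mathcal W_j$ is within $m$ of $a_j$ and at least $M$ from the past path. Removing it therefore changes neither $v_j$ nor $\mathcal G_j$. So Lemma A.3 applies to both counts.

On $\mathcal G_j$, consider a point $z=a_j+uv_j/|v_j|+O(1)$ with $0\le u\le V$. For $i<j$, straightness gives
$$\big|\,|z-a_i|-u-(j-i)M|v_j|\,\big|\le3\zeta(j-i)M.$$
Thus each parallel translate of the ray at bounded distance meets $\mathcal W_j$ in a set of length $M(|v_j|+O(\zeta))$. The possible hits consequently have $\Lambda$-measure $\lambda M(|\hat g|\sigma(\hat g)+O(\zeta))$, and the possible marginal points have measure $O(\zeta\lambda M)$.

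Let $\psi$ be continuous, $[0,1]$-valued, and supported in $\{1/K<|g|<K\}$. Since $\lambda T=O(1)$,
$$\mathbb E[\psi(\hat g)N]=\lambda\,\mathbb E\Big[\psi(\hat g)\,|\hat g|\,\sigma(\hat g)\,M\sum_j\mathbf 1_{\mathcal G_j}\Big]+O(\zeta)+o(1).\tag{11}$$

By Lemma A.3, the expected number of non-isolated points counted in $N'$ is at most
$$O(\lambda M^d)\sum_j\mathbb P\big(\mathcal S_j,\ \omega\cap B(a_j,2V')\ne\emptyset\big)+o(1).$$
Along a straight path, a point lies in $B(a_j,2V')$ for $O(1)$ values of $j$. It first appears either in $B(0,2V')$ or in a window of radius $2V'$. A second use of Lemma A.3 bounds the sum by $O(\lambda M^dT)$. The total is $O(\lambda M^{2d})+o(1)=o(1)$, since $M=o(m)$. Hence
$$\mathbb EN'=O(\zeta)+o(1).\tag{12}$$

If $\omega$ is good and the noise is small, then $N\le1+N'$. Indeed, after an isolated non-marginal hit, Lemma A.4 shows that no other point enters a window before $\tau$. In all cases, $N$ is at most the number of points in $\mathbb B$. It follows that any event of probability $O(\zeta)+o(1)$ contributes $O(\zeta)+o(1)$ to $\mathbb EN$.

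**Following the path.** Except with probability $O(\zeta)+o(1)$, all of the following hold:

- $\omega$ is good, the noise is small, and $N'=0$;
- $B(0,m)$ is empty;
- $|v(x)-v(0)|\le\zeta/4$ for $|x|\le3K(T+JM)$.

On this event, (6) gives $x_t=tv(0)+o(1)$ for $t\le M$, so $\hat g=v(0)+o(1)$. Suppose also that $1/K\le|\hat g|\le K$.

Call step $j$ *clear* if $\mathcal G_j$ holds and every point $z\in\omega\cap\bigcup_{i<j}B(a_i,V)$ satisfies $(z-a_j)\cdot\hat g<-V|\hat g|$. Step $1$ is clear. At a clear step there are three possibilities.

1. The window is empty. Then $B(a_j,V)$ is empty, so by (6) the next step is uniform motion with velocity $v_j$, up to $o(1)$. Step $j+1$ is clear.
2. The window contains a point $z$ that is not a hit. By Lemma A.4 the next $J$ steps are straight, and by isolation no other point is seen. Afterwards $z$ lies more than $V$ behind the path, so step $j+J$ is clear.
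3. The window contains a hit $z$. Then $t_j<\tau\le t_{j+J}$, and $x_\tau$ is at distance $\iota$ from the isolated mislabeled point $z$.

By induction,
$$\mathbf 1_{\{\tau\le T\}}\le N\le\mathbf 1_{\{\tau\le T+JM\}},\qquad M\sum_j\mathbf 1_{\mathcal G_j}=\tau\wedge T+O(M),\tag{13}$$
and
$$x_t=t\hat g+O(\zeta t+M)\qquad\text{for }t\le\tau\wedge T.\tag{14}$$

**Conclusion.** The first-step estimate shows that $\hat g-v(0)\to0$ in probability. Pass to a subsequence along which $(\hat g,\tau/L)$ converges in distribution to $(G,\tau_\infty)$, with $\tau_\infty\in[0,\infty]$.

Combine (11) and (13), let $n\to\infty$, and then let $\zeta\to0$. Since $M=o(L)$, for all $t$ outside a countable set we obtain
$$\mathbb E\big[\psi(G)\mathbf 1_{\{\tau_\infty\le t\}}\big]=\alpha\,\mathbb E\big[\psi(G)\,|G|\,\sigma(G)\,(\tau_\infty\wedge t)\big].$$
Here $K$ and $\psi$ are arbitrary, and $G\ne0$ almost surely. The conditional distribution function $F$ of $\tau_\infty$ given $G$ therefore satisfies $F(t)=\alpha|G|\sigma(G)\int_0^t(1-F)$. Hence
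$$F(t)=1-e^{-\alpha|G|\sigma(G)t}.$$

Finally, take $T=2KL$. By (6), the attack cannot succeed before $\tau$. If $|\hat g|\tau>(1+C\zeta)L$, then by (14) it leaves $B(0,L)$ first and fails. If $|\hat g|\tau<(1-C\zeta)L$, it comes within $\iota$ of an isolated mislabeled point well inside that ball.

In the latter case Lemma A.2 applies with $r=\iota$, because the other points contribute $O(\log n)=o(\iota^{-\delta-1})$. By the strong Markov property, the original attack then succeeds with probability $1-o(1)$.

Letting $\zeta\to0$ and then $K\to\infty$, the success probability converges to
$$\mathbb P(|G|\tau_\infty<1)=1-\mathbb E\,e^{-\alpha\sigma(G)}.\qquad∎$$

### A.3 Proof of Corollary 3.3

Substitute $k\asymp n^\gamma$ and $h\asymp n^{(\gamma-1)/d}$ in (3). The ratio $\ell/H$ tends to zero if $\delta>\delta_*$, and is bounded below otherwise. In the latter case every local budget has $\varepsilon/\ell\to0$. Both parts follow from Theorem 3.2, since $0<\sigma(G)<\infty$ almost surely. ∎

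### A.4 Proof of Proposition 3.4

Poissonize as before, but use the length unit $n^{-1/d}$ and scale time so that the drift is (5). Then $\lambda=1$, $D_0\asymp k^{1-\delta/d}$, and $\theta=\kappa D_0\to0$. The hypotheses imply $\delta>d/2-1$. Unless $\eta$ is constant, they also imply $\delta>d-1/\gamma$, which gives $n^{-1/d}D_0\to0$.

For $|x|\le1/2$ and $|r/R-1|\le k^{-1/3}$, consider sums over the points of $B(x,r)\setminus B(0,1)$. As in Lemma A.1, their total weight is $D_0(1+o(1))$ uniformly, with probability $1-o(1)$. With the same probability, this range of $r$ contains the $k$-th neighbor radius if the unit ball holds one point.

The sums $\sum f(z-x)$ and $\sum Y_zf(z-x)$ have bounded means, by symmetry about $x$ and the bound on $n^{-1/d}D_0$. Split each centered sum at $|z|=\sqrt R$. The outer part is uniformly $o(1)$ by Bernstein's inequality and the net argument. The inner part is smooth in $x$ and does not depend on $r$. Each of its derivatives has variance
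$$O\Big(\int_{|z|>1}|z|^{-2\delta-2}\,dz\Big)=O(1).$$
By Sobolev embedding, its supremum over $B(0,1/2)$ is bounded in probability.

Thus, with probability at least $1/2$, the estimates above hold and both vector sums are bounded by a constant $C$. Choose $r_0\le1/6$ with $\frac\delta8(2r_0)^{-\delta-1}\ge2C$. Independently of the outer points, and with probability bounded below, the unit ball contains exactly one point, which is mislabeled and lies in $B(0,r_0)$. Lemma A.2 with $r=r_0$ completes the proof. ∎

### A.5 Proof of Proposition 4.1

Every mislabeled point near $x_0$ is adversarial. The ball $B(x_0,tn^{-1/d})$ contains none with limiting probability $e^{-qV_dt^d}$. This proves part 1.

Use the units of Section A.2, and let $\omega$ be good. If $|x|\le L$ and $\hat\eta(x)>1/2$, then by Lemma A.1(b) the mislabeled points in $B(x,m)$ have total weight at least $(1-2q-o(1))D_0$. There are $O(1)$ of them, so one lies within $O(D_0^{-1/\delta})$ of $x$. Since $\rho D_0^{-1/\delta}\asymp hk^{-1/\delta}$, this proves part 2.

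The expected number of training points within $Chk^{-1/\delta}$ of a fixed segment of length $\varepsilon$ is $O(\varepsilon/\ell_0+k^{1-d/\delta})$. This proves part 3.

Part 4 follows from $\ell n^{1/d}=\lambda^{-(d-1)/d}$ and $\ell_0/\ell\asymp D_0^{(d-1)/\delta}$. ∎
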